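# Transformers Fit Autoregressive Models at Doubly Logarithmic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, to leading order, how many layers a MOIRAI transformer with ReLU attention needs to fit an autoregressive model in context. For condition number $\kappa$ and accuracy $\varepsilon$, Wu et al. (2025) use $O(\kappa\log(1/\varepsilon))$ layers, and constructions based on Newton's iteration use $O(\log\kappa+\log\log(1/\varepsilon))$. We show that for series of a given size,
$$\log_3\log\kappa+\log_3\log(1/\varepsilon)$$
layers suffice, up to lower-order terms. The overhead is logarithmic in the number of lags and covariates. The transformer has three heads per layer, no MLP, and parameter norm at most $2$. We also prove a lower bound that matches both leading terms, including their constants. As an application, we obtain guarantees for unit-root and explosive processes without any conditioning assumption.

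## 1 Introduction

A time series foundation model must forecast a new series without retraining. Wu et al. [1] explain this ability for MOIRAI [2] by constructing a transformer that fits an autoregressive ($\mathtt{AR}$) model to its input, for any number of covariates up to $d_{\max}$. Their main approximation theorem spends one layer on each step of gradient descent, so its depth is proportional to the condition number $\kappa$. This is costly for time series, where trends, nearly collinear covariates and mismatched units all make $\kappa$ large.

Work on in-context regression supplies faster iterations. The best dependence on $\kappa$ that we know of is $\log\kappa$, and a matching lower bound has been given for a narrower architecture [6]. We show that the architecture of [1] can do exponentially better. In the table, $q$ is the lag and $p=qd_{\max}$. The two middle rows assume that features and labels are already paired in the tokens.

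| Method | Depth |
|---|---|
| Gradient descent [1, 3] | $q/3+2\kappa\log(1/\varepsilon)+O(1)$ |
| Chebyshev iteration [6] | $O(\sqrt\kappa\log(1/\varepsilon))$ |
| Newton's iteration [4, 5] | $O(\log\kappa+\log\log(1/\varepsilon))$ |
| **Theorem 3.4** | $\log_3\log\kappa+\log_3\log(1/\varepsilon)+O(\log 2p)+$ lower order |
| **Theorem 4.1** (lower bound) | $\log_3\log\kappa+\log_3\log(1/\varepsilon)-$ lower order |

Our transformer first writes the least squares forecast exactly as a ratio of two scalars, at a cost independent of $\kappa$. It then finds the exponent of the denominator by ternary search and divides.

We make three contributions.

- We reduce the depth in the any-variate autoregression theorem of [1] from linear to doubly logarithmic in $\kappa$, and from linear to logarithmic in $q$. The error guarantee becomes relative, and the parameter norm becomes an absolute constant.
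- We prove that the dependence on $(\kappa,\varepsilon)$ is optimal to leading order, even among transformers with MLP layers, attention biases and arbitrary embedding dimension.
- We remove the conditioning assumption for noisy series, stationary or not.

**Organization.** Section 2 fixes the model. Section 3 gives the construction, Section 4 gives the lower bound, and Section 5 concludes. Related works and proofs are in the supplementary material.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\sigma(u)=\max\{u,0\}$. Logarithms without a base are natural. Norms are Euclidean or spectral. The letter $C$ and the symbol $O(\cdot)$ stand for universal constants unless stated otherwise.

## 2 Problem Setup

### 2.1 Transformers

A series with $d\le d_{\max}$ variates and $T$ time steps is flattened into $N=dT$ tokens, indexed by $i=(j,t)\in[d]\times[T]$. Its *any-variate encoding* [1] is
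$$h_{j,t}=[\,x_t^j;\ \mathbf 0;\ e_t;\ 1;\ 1\{t<T\};\ e_j\,]\in\mathbb R^D,$$
where $e_t\in\mathbb R^T$ and $e_j\in\mathbb R^{d_{\max}}$ are one-hot. The target $x_T^1$ is masked, and we set $x_T^1=0$ throughout.

**Definition 2.1 (MOIRAI transformer).** Each of the $L$ layers applies
$$h_i\leftarrow h_i+\frac1N\sum_{m=1}^M\sum_{i'}\sigma\big(\langle Q_mh_i,K_mh_{i'}\rangle+u_m(i,i')\big)V_mh_{i'},$$
followed by an MLP $h_i\leftarrow h_i+W_2\sigma(W_1h_i)$ with $D'$ hidden units. The bias $u_m(i,i')$ equals $u_m^1$ within a variate and $u_m^2$ across variates. The output $\hat y$ is the first entry of token $(1,T)$. The norm $\|\theta\|_{\rm op}$ is the maximum over layers of
$$\max_m\{\|Q_m\|,\|K_m\|,|u_m^1|,|u_m^2|\}+\sum_m\|V_m\|+\|W_1\|+\|W_2\|.$$

This is the model of [1], with the normalization and bias convention used in the proofs there.

We call a network *plain* if it has no MLP, zero biases, and at most three heads per layer. We also use the *compact encoding* $[x_t^j;1;t;t^2;j;j^2;\mathbf 0]$. Its six features are linear functions of the any-variate encoding.

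### 2.2 Data Generation

Fix a lag $q$ and let $p=qd_{\max}$. Pad each $x_t$ with zeros to lie in $\mathbb R^{d_{\max}}$, read time indices modulo $T$, and put
$$z_t=[x_{t-1};\dots;x_{t-q}]\in\mathbb R^p .$$
The $\mathtt{AR}_d(q)$ model predicts $x_t^1$ by $\langle w,z_t\rangle$. Models of smaller order are included through zero coefficients, so $q$ plays the role of $q_{\max}$ in [1].

Fix $t_0\in[T-1]$, let $n=T-t_0$, and define
$$\Sigma=\frac1n\sum_{t=t_0}^{T-1}z_tz_t^\top,\qquad b=\frac1n\sum_{t=t_0}^{T-1}x_t^1z_t,\qquad \hat w=\Sigma^+b,\qquad y_{\rm LS}=\langle\hat w,z_T\rangle .$$
The choice $t_0=1$ gives the periodic loss of [1], and $t_0=q+1$ gives conditional least squares. Let $\Pi$ project onto the $qd$ unpadded coordinates.

**Assumption 2.2.** All entries satisfy $|x_t^j|\le B_x$, and $\alpha\Pi\preceq\Sigma\preceq\beta\Pi$ with $\alpha>0$.

We set $\kappa=\beta/\alpha$ and $\rho=T+B_x+\beta+\beta^{-1}$. Throughout, $T\ge\max\{7,p\}$. The condition $T\ge p$ loses nothing: Assumption 2.2 forces $qd<T$, so $d_{\max}$ can be lowered to $\lfloor T/q\rfloor$ if necessary.

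**Remark 2.3.** The theorem in [1] is displayed with the true coefficient vector. Its proof, through [3, Theorem 4], approximates $y_{\rm LS}$, and we take the same target.

## 3 Approximation

### 3.1 Warm Up: One Variate and One Lag

For $d=q=1$ we have $y_{\rm LS}=bz_T/\Sigma$, so the task is a single division. Newton's iteration needs about $\log\kappa$ steps to find the scale of the denominator. ReLU attention can search for that scale instead.

**Lemma 3.1 (Division).** Let $m\ge1$ and $k\ge0$ be integers. Suppose all tokens hold the same numbers $1,\nu,\Delta$, where $2^{-3^m}\le\Delta\le1$. Suppose they also hold $1\{t=1\},\dots,1\{t=7\}$ and $O(1)$ blank coordinates. There is a plain network of norm at most $CT$ and depth at most
$$m+k+2\log_3m+C$$
that writes into every token a number $(1-\eta)\nu/\Delta$ with $0\le\eta\le(7/8)^{3^k}$.

The proof is in Appendix C.1. Each search layer divides the range of the exponent by three. Bounded weights cannot apply the large multipliers that this requires, so the search runs at a reduced scale while another head builds a large constant.

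### 3.2 Approximation Error of MOIRAI Transformer

The general problem also reduces to a single division.

**Lemma 3.2 (The forecast as a ratio).** There is a plain network of depth $O(\log 2p)$, width $O(p)$ and norm at most $\rho^{(2p)^C}$, not depending on $\alpha$, with the following property. On the compact encoding of any series satisfying Assumption 2.2, it writes into all tokens the same two numbers $\nu,\Delta$, with
$$\nu/\Delta=y_{\rm LS},\qquad \kappa^{-p}\le\Delta\le1 .$$
It also writes the indicators $1\{t=1\},\dots,1\{t=7\}$.

The proof is in Appendix C.2. It obtains the characteristic polynomial of $\Sigma$ from the traces of its powers. A direct computation of these traces uses $p$ Krylov sequences, which need not fit in the tokens. For lagged data, $O(d)$ sequences are enough, and the flattened encoding has room for a constant number in each variate.

Large weights can be removed at a doubly logarithmic cost.

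**Lemma 3.3 (Rescaling).** Suppose a plain network of depth $L_0$, width $D_0$ and norm at most $B$, where $B\ge T$, acts on the compact encoding and writes the same number $y$ into every token. Then a plain network of norm at most $2$, depth at most $L_0+\log_3\log B+C$ and width at most $D_0+T+d_{\max}+C$ outputs $y$ on the any-variate encoding.

The proof is in Appendix C.3. We can now state the main result.

**Theorem 3.4 (Any-variate autoregression at doubly logarithmic depth).** Fix $q,d_{\max},T,t_0,B_x,\alpha,\beta$ with $\kappa\ge16$, and let $0<\varepsilon\le1/3$. There is an attention-only MOIRAI transformer with
$$M\le3,\qquad \|\theta\|_{\rm op}\le2,\qquad D\le T+Cp,$$
$$L\le\log_3\log\kappa+\log_3\log\frac1\varepsilon+C\big(\log 2p+\log\log\rho+\log\log\log\kappa\big),$$
such that for every $d\le d_{\max}$ and every $d$-variate series satisfying Assumption 2.2,
$$|\hat y-y_{\rm LS}|\le\varepsilon\,|y_{\rm LS}| .$$

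The proof is in Appendix C.4.

**Remark 3.5.** Under the hypotheses $\|z_T\|\le B_x$ and $\|\hat w\|\le B_w/2$ of [1], absolute error $\epsilon$ follows by taking $\varepsilon=2\epsilon/(B_xB_w)$. With this substitution, the depth in [1] is $\lceil q/3\rceil+1+\lceil2\kappa\log(1/\varepsilon)\rceil$.

### 3.3 Example: Non-Stationary $\mathtt{AR}$ Processes

Since $\kappa$ enters through two logarithms, a very crude bound on it is enough. Noise alone provides one.

**Proposition 3.6 (No conditioning assumption).** Let $T\ge t_0+p+q$, $B_x\ge1$ and $0<\varepsilon,\delta\le1/3$. There is a transformer with the heads, norm and width of Theorem 3.4 and with
$$L\le\log_3\log\frac1\varepsilon+C\Big(\log2p+\log\log\frac{TB_x}{\delta}\Big)$$
for which the following holds. Consider any random series with $d\le d_{\max}$ such that, before masking and padding,

- each $x_t$ has a conditional density at most $1$ given its past, and
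- $\mathbb P(\max_{j,t}|x_t^j|>B_x)\le\delta$.

Then $|\hat y-y_{\rm LS}|\le\varepsilon|y_{\rm LS}|$ with probability at least $1-2\delta$.

The proof is in Appendix C.5. For example, fix a vector autoregression with standard Gaussian innovations, started at zero, and take $\varepsilon=\delta=1/T$. If it has no explosive root, we can take $B_x$ polynomial in $T$, and the depth is $O(\log\log T)$. This case includes repeated unit roots. If it is explosive, we can take $B_x=e^{O(T)}$, and the depth is $O(\log T)$. The constants in this example depend on $p$ and the process.

## 4 Lower Bound

An attention layer can triple the degree of a polynomial, and it can roughly cube the size of an activation. Approximating $1/s$ near a small value of $s$ requires large Taylor coefficients of high order. As a result, the costs of conditioning and accuracy add.

**Theorem 4.1 (Depth lower bound).** Let $d_{\max}\ge2$, $T\ge t_0+3q+3$, $\kappa\ge(128T)^2$ and $0<\varepsilon\le1/16$. Consider a MOIRAI transformer of any width $D$, with $L$ layers, at most $M$ heads and $D'$ hidden units per layer, and norm at most $B$, where $B\ge3$.

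Suppose $|\hat y-y_{\rm LS}|\le\varepsilon$ on every bivariate series that satisfies Assumption 2.2 with $B_x=\beta=1$ and $\alpha=1/\kappa$, and has $\|\hat w\|\le1$ and $\|z_T\|\le1$. Then, with $W=4T^2(M+D'+1)$,
$$3^L L^2\ \ge\ \frac{\log\kappa\cdot\log(1/\varepsilon)}{C\,\log B\cdot\log W}.$$

The proof is in Appendix C.6.

**Corollary 4.2 (Optimal depth).** Fix $q,d_{\max},T,t_0,B$ as in Theorem 4.1. Fix also $M\ge3$, $D'\ge0$ and $B_x=\beta=1$. Let $L^\star(\kappa,\varepsilon)$ be the least depth at which such a transformer attains relative error $\varepsilon$ under Assumption 2.2. For $\kappa\ge(128T)^2$ and $\varepsilon\le1/16$,
$$L^\star(\kappa,\varepsilon)=\ell+O(\log\ell),\qquad \ell=\log_3\log\kappa+\log_3\log(1/\varepsilon),$$
where the implied constant depends on the fixed parameters.

*Proof.* Theorem 3.4 gives the upper bound. On the series in Theorem 4.1, relative error $\varepsilon$ implies absolute error $\varepsilon$. Hence either $L\ge\ell$, or
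$$L\ge\ell-2\log_3\ell-\log_3(C\log B\log W).\qquad\square$$

The same inequality gives $L\ge(1-o(1))\ell$ even if $M$, $D'$ and $B$ grow like $\exp(3^{o(\ell)})$.

## 5 Conclusion

In the architecture of [1], the depth needed to fit an autoregression of a given size is $\log_3\log\kappa+\log_3\log(1/\varepsilon)$ to leading order. The flattened encoding provides the memory for an exact determinant formula, and the ReLU nonlinearity locates the scale of the determinant.

**Limitations.** The construction is an existence result in exact arithmetic. It uses very large and very small activations, and we make no claim about floating-point stability or training. Both bounds concern ReLU attention without layer normalization. We do not know whether the term $O(\log 2p)$ is necessary. Because of it, the gain over Newton's iteration appears when $\log\kappa$ is large compared with $\log 2p+\log\log\rho$.

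## References

[1] D. Wu, Y. He, Y. Cao, J. Fan, H. Liu. Transformers and their roles as time series foundation models. arXiv:2502.03383, 2025.

[2] G. Woo, C. Liu, A. Kumar, C. Xiong, S. Savarese, D. Sahoo. Unified training of universal time series forecasting transformers. arXiv:2402.02592, 2024.

[3] Y. Bai, F. Chen, H. Wang, C. Xiong, S. Mei. Transformers as statisticians. NeurIPS, 2023.

[4] D. Fu, T.-Q. Chen, R. Jia, V. Sharan. Transformers learn to achieve second-order convergence rates for in-context linear regression. arXiv:2310.17086, 2023.

[5] A. Giannou, L. Yang, T. Wang, D. Papailiopoulos, J. D. Lee. How well can transformers emulate in-context Newton's method? arXiv:2403.03183, 2024.

[6] K. Gatmiry, N. Saunshi, S. J. Reddi, S. Jegelka, S. Kumar. On the role of depth and looping for in-context learning with task diversity. arXiv:2410.21698, 2024.

[7] F. Cole, Y. Zhao, Y. Lu, T. Zhang. In-context learning of linear dynamical systems with transformers: approximation bounds and depth-separation. arXiv:2502.08136, 2025.

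[8] E. Akyürek, D. Schuurmans, J. Andreas, T. Ma, D. Zhou. What learning algorithm is in-context learning? ICLR, 2023.

[9] K. Hagiwara. In-context learning of closed form solution to simple linear regression task using transformer with linear self-attention. arXiv:2607.15819, 2026.

[10] L. Csanky. Fast parallel matrix inversion algorithms. SIAM J. Comput. 5, 1976.

[11] T. Kailath, S.-Y. Kung, M. Morf. Displacement ranks of matrices and linear equations. J. Math. Anal. Appl. 68, 1979.

[12] E. Kaltofen, V. Pan. Processor efficient parallel solution of linear systems over an abstract field. SPAA, 1991.

[13] R. A. Smith. Matrix equation $XA+BX=C$. SIAM J. Appl. Math. 16, 1968.

[14] W. Keller-Gehrig. Fast algorithms for the characteristic polynomial. Theoret. Comput. Sci. 36, 1985.

[15] R. E. Goldschmidt. Applications of division by convergence. Master's thesis, MIT, 1964.

[16] M. Telgarsky. Neural networks and rational functions. ICML, 2017.

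[17] M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.

[18] D. Yarotsky. Error bounds for approximations with deep ReLU networks. Neural Networks 94, 2017.

[19] Yu. A. Brudnyi, M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. Math. USSR Izv. 7, 1973.

---

# Supplementary Material

## A Related Works

**In-Context Learning.** The theorem of [1] builds on the gradient descent construction of [3], from which we also take the use of $\sigma(u)-\sigma(-u)=u$. Cole et al. [7] use a Richardson iteration for linear dynamical systems.

The closest upper bounds are those of Fu et al. [4] and Giannou et al. [5], who implement Newton's iteration for the inverse. Gatmiry et al. [6] give an $\Omega(\log\kappa)$ lower bound by following the output along a one-parameter family of inputs, as we do. Their layers have one head and their tokens contain only features and labels. Our construction uses three heads, position features and workspace, so it lies outside that model.

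Akyürek et al. [8] and Hagiwara [9] implement closed-form estimators by using layer normalization to divide. The model of [1] has no such operation.

**Parallel Algebra and Approximation.** Several of our tools are classical.

- Inversion through traces of powers and Cayley–Hamilton is the method of Le Verrier and Csanky [10].
- Displacement structure is due to Kailath, Kung and Morf [11]. Its use in parallel algorithms for Toeplitz characteristic polynomials comes from Pan; see [12].
- The doubling of matrix sums and Krylov sequences follows [13, 14].
- Normalizing the exponent and then iterating is standard in computer division. Our last stage is a cubic form of Goldschmidt's method [15]. For reciprocals in ReLU networks, see [16].
- Counting polynomial pieces for lower bounds follows [17, 18].

Our contribution is a construction that fits within three heads, bounded norm and $O(p)$ workspace at the stated depth, together with the lower bound on the product $\log\kappa\cdot\log(1/\varepsilon)$.

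## B Additional Theoretical Background

**Lemma B.1 (Newton's identities and Cayley–Hamilton).** Let $X$ be $p\times p$. Write $\det(xI-X)=\sum_{k=0}^pc_kx^{p-k}$ and $\pi_k=\operatorname{tr}X^k$. Then $c_0=1$ and
$$kc_k+\sum_{l=0}^{k-1}\pi_{k-l}c_l=0\qquad(k\in[p]).$$
If $X$ is invertible, then $X^{-1}=-c_p^{-1}\sum_{k=0}^{p-1}c_{p-1-k}X^k$.

**Lemma B.2 (Finite differences).** If $F$ is $C^k$ on $[u,u+kh]$, then for some $\xi$ in this interval,
$$\sum_{i=0}^k(-1)^{k-i}\binom kiF(u+ih)=h^kF^{(k)}(\xi).$$

**Lemma B.3 (Remez inequality [19]).** Let $\mathcal K\subset\mathbb R^r$ be a convex body and let $\mathcal E\subset\mathcal K$ have positive Lebesgue measure. Every real polynomial $F$ of degree at most $k$ satisfies
$$\sup_{\mathcal K}|F|\le\big(4r|\mathcal K|/|\mathcal E|\big)^k\sup_{\mathcal E}|F| .$$

## C Proofs

We repeatedly use two facts. Any bilinear form in $(h_i,h_{i'})$ can serve as a score. If the score and value of a head read only coordinates that agree across all tokens, the head adds $\sigma(\text{score})\cdot\text{value}$ to every token.

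### C.1 Proof of Lemma 3.1

**Step 1: one head acts as seven ReLU units.** Given linear functionals $\psi_1,\dots,\psi_7$ and vectors $v_1,\dots,v_7$, use
$$\text{score}=\sum_{r=1}^7\psi_r(h_i)\,1\{t'=r\},\qquad \text{value}=T\sum_{r=1}^71\{t'=r\}\,v_r .$$
Each time step occurs in $d$ of the $dT$ tokens. The head therefore adds $\sum_r\sigma(\psi_r(h_i))v_r$. Its norm is $O(T)$ when the $\psi_r$ and $v_r$ have norm $O(1)$.

**Step 2: ternary search.** Let $\delta=1/(2m)$. For $a\ge2$ and $s\ge0$, set
$$\gamma_a(s)=\begin{cases}a^2,& s\le(1-\delta)a^{-2},\\ a,& a^{-2}\le s\le(1-\delta)a^{-1},\\ 1,& s\ge a^{-1},\end{cases}$$
and put $\varphi_a(s)=s\gamma_a(s)$ on these three sets. Extend both functions by linear interpolation across the two gaps $[(1-\delta)\tau,\tau]$, where $\tau\in\{a^{-2},a^{-1}\}$.

On each gap, $\varphi_a$ runs from $1-\delta$ to $1/a$. Since $1-\delta\ge1/a$, we get
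$$\varphi_a([a^{-3},1])\subset[a^{-1},1].$$
On a gap, both $\varphi_a(s)$ and $s\gamma_a(s)$ lie in $[(1-\delta)\tau\gamma_a(s),\,\tau\gamma_a(s)]$. Hence, for all $s>0$,
$$1-\delta\le\frac{s\gamma_a(s)}{\varphi_a(s)}\le\frac1{1-\delta}.\tag{1}$$

Put $s_0=\Delta$. For $l\in[m]$, let
$$a_l=2^{3^{m-l}},\qquad s_l=\varphi_{a_l}(s_{l-1}),\qquad \mu_l=\gamma_{a_l}(s_{l-1}).$$
Induction gives $s_l\in[1/a_l,1]$, so $s_m\in[1/2,1]$. Multiplying (1) over the $m$ steps and using $(1-\delta)^m\ge1/2$, we find that
$$\mu:=\tfrac12\prod_{l=1}^m\mu_l\quad\text{satisfies}\quad\tfrac18\le\mu\Delta\le1.\tag{2}$$

**Step 3: the search with bounded weights.** Let $G=2^{3^{m+1}}$. The gaps have length at least $\delta a_l^{-2}$. All slopes of $\varphi_{a_l}$ and $\gamma_{a_l}$ are therefore at most $2ma_l^4\le G/2$ in absolute value. On $s\ge0$, both functions are linear combinations of
$$1,\quad\sigma(s),\quad\sigma(s-\tau_1),\ \dots,\ \sigma(s-\tau_4),$$
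with common breakpoints $\tau_r\in[0,1]$ and coefficients bounded by $G$.

We store the scaled numbers $\tilde s_l=G^{-l}s_l$ and $\tilde\mu_l=G^{-l}\mu_l\in(0,1]$. By homogeneity of $\sigma$, both are combinations of $1$, $\sigma(\tilde s_{l-1})$ and the four units $\sigma(\tilde s_{l-1}-G^{1-l}\tau_r)$, with coefficients bounded by $1$.

One layer initializes $\tilde s=\Delta$ and $\tilde\mu=\zeta=g=1$. Three heads then run in parallel.

1. In layer $l\le m$, the head of Step 1 replaces $(\tilde s_{l-1},\tilde\mu_{l-1})$ by $(\tilde s_l,\tilde\mu_l)$. It uses the six units above and $\sigma(\tilde\mu_{l-1})$. The old values are nonnegative, so these units also erase them.
2. In layer $l\le m+1$, the second head applies $\zeta\leftarrow\zeta-\sigma(1-\tilde\mu_{l-1})\zeta=\tilde\mu_{l-1}\zeta$.
3. In layer $l\le m+2+\lceil2\log_3m\rceil$, the third head applies $g\leftarrow g+\sigma(g^2)g$.

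After $l$ layers, $g\ge2^{3^{l-1}}$. At the end, $g$ is thus an input-independent number at least $G^{m^2}$, and $\zeta=2G^{-m(m+1)/2}\mu$. It follows that $\mu=c\,g\zeta$ for a fixed $c\in(0,1]$. One more layer, with scores $cg\zeta$ and $1$, writes
$$y=\mu\nu,\qquad \eta=1-\mu\Delta .$$

**Step 4: cubic convergence.** We now have $y=(1-\eta)\nu/\Delta$, and $0\le\eta\le7/8$ by (2). A layer with two heads performs
$$\eta\leftarrow\eta-\sigma(1-\eta^2)\eta=\eta^3,\qquad y\leftarrow y+\sigma(\eta+\eta^2)y$$
simultaneously. This preserves $y=(1-\eta)\nu/\Delta$, because $(1-\eta)(1+\eta+\eta^2)=1-\eta^3$. After $k$ such layers, $\eta\le(7/8)^{3^k}$. $\square$

### C.2 Proof of Lemma 3.2

Let $f_1,\dots,f_p$ be the standard basis of $\mathbb R^p$. Write $f_{a,j}=f_{(a-1)d_{\max}+j}$ for lag $a$ of variate $j$, and let $P_a$ project onto lag $a$. Define
$$Jf_i=f_{i+1},\qquad Sf_{a,j}=f_{a+1,j},\qquad Rf_{a,j}=(a-1)f_{a-1,j},$$
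where basis vectors with an index out of range are zero. Put $A=\Sigma/\beta$.

**Step 1: the commutator has low rank.** Let $\Omega=SA-AS$. For $a\ge2$ and $a'\le q-1$, its $(a,a')$ block is $A_{a-1,a'}-A_{a,a'+1}$. This telescopes:
$$\frac1{n\beta}\sum_{t=t_0}^{T-1}\big(x_{t+1-a}x_{t-a'}^\top-x_{t-a}x_{t-1-a'}^\top\big)=\frac1{n\beta}\big(z_Tz_{T-1}^\top-z_{t_0}z_{t_0-1}^\top\big)_{a,a'} .$$
Put $u_t=(I-P_1)z_t/(n\beta)$ and $v_t=(I-P_q)z_{t-1}$, and split
$$\Omega=P_1\Omega+(I-P_1)\Omega P_q+(I-P_1)\Omega(I-P_q).$$
The padded rows and columns of $\Omega$ vanish, so
$$\Omega=\sum_{j=1}^d\Big[f_{1,j}(\Omega^\top f_{1,j})^\top+(I-P_1)\Omega f_{q,j}f_{q,j}^\top\Big]+u_Tv_T^\top-u_{t_0}v_{t_0}^\top.\tag{3}$$

**Step 2: traces from the commutator.** Evaluating on basis vectors gives $RS-SR=I-qP_q$. Also,
$$SA^k-A^kS=\sum_{i+l=k-1}A^l\Omega A^i .$$
By cyclicity of the trace,
$$\operatorname{tr}A^k=q\operatorname{tr}(P_qA^k)+\sum_{i+l=k-1}\operatorname{tr}(RA^l\Omega A^i).$$
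A rank-one term $uv^\top$ of $\Omega$ contributes to the last sum the amount
$$\Phi_k(u,v):=\sum_{i+l=k-1}v^\top A^iRA^lu .$$

Let $\bar A=A+I-\Pi$ and $\pi_k=\operatorname{tr}\bar A^k=\operatorname{tr}A^k+p-qd$ for $k\in[p]$. By (3),
$$\begin{aligned}\pi_k={}&p+\Phi_k(u_T,v_T)-\Phi_k(u_{t_0},v_{t_0})\\&+\sum_{j=1}^d\Big[q\big(f_{q,j}^\top A^kf_{q,j}-1\big)+\Phi_k(f_{1,j},\Omega^\top f_{1,j})+\Phi_k\big((I-P_1)\Omega f_{q,j},f_{q,j}\big)\Big].\end{aligned}\tag{4}$$
The tokens of variate $j$ will compute the $j$th summand.

**Step 3: an instruction set.** An *instruction* is a simultaneous update
$$h_i\leftarrow h_i+\sum_{i':\,\omega(i,i')=0}g(h_i,h_{i'})\,Vh_{i'}\tag{5}$$
that leaves the six input features unchanged. Here $g$ is bilinear, $g$ and $V$ have norm at most $\rho^C$, and the mask $\omega$ is one of
$$\begin{aligned}\omega_1&=(t-t'-k)^2+(j-j')^2, &\omega_2&=(j-t')^2+(j-j')^2,\\ \omega_3&=(t-t')^2, &\omega_4&=(j-j')^2,\end{aligned}$$
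where $k$ is an integer with $|k|\le T$. Each mask takes nonnegative integer values and is bilinear in the compact encodings.

Consider a program of $O(\log2p)$ instructions on $O(p)$ coordinates. Since $N\le\rho^2$, one instruction turns a bound $r\ge1$ on the token norms into a bound $\rho^Cr^3$. We can therefore fix $\Gamma=\rho^{(2p)^C}\ge N^2$ that bounds $|g(h_i,h_{i'})|$ for all pairs of tokens throughout the program. Then
$$\sigma(g-\Gamma\omega)-\sigma(-g-\Gamma\omega)=g\cdot1\{\omega=0\}.$$
Two heads thus produce $1/N$ times the increment in (5).

To remove this factor, we first store $N$ and $N^2$ in every token. A head with score $1$ and value $T(2j'-1)$ gives $N$. A subsequent head with score $N$ and value $N$ gives $N^2$. An instruction now takes three layers.

1. Write $1/N$ times the increment into blank scratch coordinates.
2. Add $N$ times the scratch to its destination, using $\omega_1$ with $k=0$ and $g=N^2$.
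3. Erase the scratch, using the same mask with $g=N$.

Every such program is therefore a plain network with the depth, width and norm claimed in the lemma. It remains to give the program.

**Step 4: matrix operations.** A *register* consists of $p$ coordinates. In each variate it holds a $T\times p$ matrix, with row $t$ stored in token $(j,t)$. A $p\times p$ matrix is stored in the top rows, and a vector in the first column, with zeros elsewhere. Each of the following takes $O(1)$ instructions.

- Using $\omega_1$ with $k=0$, we can copy, clear and add registers, and multiply them on the right by fixed matrices.
- Using $\omega_1$, we can shift rows, discarding those that leave $[T]$. Adding two shifts gives a cyclic shift. Composing two shifts moves any interval of rows to the top and deletes the other rows.
- Using $\omega_3$, we can sum a register over all variates.
- Using $\omega_4$, we can form $XY^\top Z$ within each variate.

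Next we build $\mathbf I=[I_p;0]$. The constant feature and row shifts give a register whose only nonzero row is the first, equal to $f_1^\top$. For the powers of two $r=1,2,4,\dots$ below $p$, add a copy shifted down by $r$ rows and multiplied on the right by $(J^\top)^r$. This yields $\mathbf I$ in $O(\log2p)$ instructions.

The expressions $X\mathbf I^\top Z$, $\mathbf IX^\top\mathbf I$ and $\mathbf IY^\top Z$ now give products, transposes and Gram matrices. Right multiples of $\mathbf I$ give fixed matrices.

If $X$ or $Z$ is strictly triangular, then
$$\operatorname{St}(X,Y,Z):=\sum_{k=0}^{p-1}X^kYZ^k$$
is obtained by $\lceil\log_2p\rceil$ rounds of $(X,Y,Z)\leftarrow(X^2,Y+XYZ,Z^2)$. This uses $O(1)$ registers. In particular, we can compute
$$\operatorname{Kr}(X,v):=[v,Xv,\dots,X^{p-1}v]=\operatorname{St}(X,vf_1^\top,J^\top).$$

**Step 5: loading the series.** Reading $\mathbf I$ through $\omega_2$ gives the vector $f_j$ to every token of variate $j$. The mask $\omega_3$, with $g=x_{t'}^{j'}$ and value $f_{j'}$, then gives $[x_t;0]$ to every token at time $t$.

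Shift this register cyclically by one step. For the powers of two $r$ below $q$, add a copy shifted cyclically by $r$ steps and multiplied on the right by $(S^\top)^r$. Each round doubles the number of lags present, so row $t$ ends as $z_t^\top$.

By Step 4, every variate can now form $A$, $b/\beta$, $\Omega$ and $u_T,v_T,u_{t_0},v_{t_0}$. Variate $j$ also has $f_{1,j}=f_j$ and $f_{q,j}=S^{q-1}f_j$.

**Step 6: the ratio.** Let $Y=\operatorname{Kr}(A,v)^\top R\operatorname{Kr}(A,u)$. Its entries are $Y_{i+1,l+1}=v^\top A^iRA^lu$, so
$$\big(\Phi_k(u,v)\big)_{k\in[p]}=\sum_{l=0}^{p-1}J^lYf_{l+1}=\operatorname{St}(J,Y,J)f_1 .$$
Also, $(f^\top A^kf)_{k\in[p]}=\operatorname{Kr}(A,f)^\top Af$ for any vector $f$. Hence $O(1)$ calls to $\operatorname{St}$ and one sum over variates evaluate (4). Every variate then holds $\pi=(\pi_1,\dots,\pi_p)^\top$.

Let $c=(c_1,\dots,c_p)^\top$ be the coefficients in Lemma B.1 for $\bar A$, and let $E=\operatorname{diag}(1,1/2,\dots,1/p)$. Newton's identities read
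$$c=-E\pi+Xc,\qquad X=-EJ\operatorname{Kr}(J,\pi).$$
The matrix $X$ is strictly lower triangular, so $c=\operatorname{St}(X,-E\pi f_1^\top,I)f_1$. Finally, compute
$$\Delta=(-1)^pc_p,\qquad \nu=(-1)^{p-1}z_T^\top\operatorname{Kr}(A,b/\beta)\,(c_{p-1},\dots,c_0)^\top .$$

The eigenvalues of $\bar A$ lie in $[1/\kappa,1]$, so $\Delta=\det\bar A\in[\kappa^{-p},1]$. Since $\Pi b=b$, we have $\bar A^kb=A^kb$. Lemma B.1 gives
$$\nu/\Delta=z_T^\top\bar A^{-1}b/\beta=y_{\rm LS}.$$
The mask $\omega_4$ with $g=1$ sends $\nu$ and $\Delta$ from the first row to all rows. Shifts of the first column of $\mathbf I$ give the seven indicators. The whole program has $O(\log2p)$ instructions and uses $O(1)$ registers. $\square$

### C.3 Proof of Lemma 3.3

Let $\Lambda=B^{3/2}$. Write $g=1$ into a blank coordinate, and repeat $g\leftarrow g+\sigma(g^2)g$ until $g\ge B^5$. This takes at most $\log_3\log B+C$ layers of norm $2$. The final value of $g$ does not depend on the input.

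Each compact feature $\psi$ is a linear functional of the any-variate encoding, of norm at most $T^{5/2}$. Hence $(2\Lambda/g)\psi$ has norm at most $1$. Use two heads with queries $\pm(2\Lambda/g)\psi(h_i)$, key $g$ and values $\pm1/2$. They form a layer of norm at most $2$ and write
$$\tfrac12\sigma(2\Lambda\psi)-\tfrac12\sigma(-2\Lambda\psi)=\Lambda\psi .$$
Six such layers place $\Lambda$ times the compact encoding in fresh coordinates.

Run the given network on these coordinates, with every $Q_m,K_m,V_m$ divided by $B$. The resulting layers have norm at most $1$. Each attention increment is multiplied by $(\Lambda/B)^3=\Lambda$, so the state remains $\Lambda$ times the original state.

A last head, with score $1$ and value weight $1/\Lambda$, adds $y$ to the first coordinate. In token $(1,T)$ that coordinate was zero, so the output is $y$. $\square$

### C.4 Proof of Theorem 3.4

Apply Lemma 3.2, and then Lemma 3.1 with
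$$m=\lceil\log_3(p\log_2\kappa)\rceil,\qquad k=\lceil\log_3\log(1/\varepsilon)\rceil+2 .$$
Then $2^{-3^m}\le\kappa^{-p}\le\Delta$. Since $\log(8/7)\ge1/8$, we also have $(7/8)^{3^k}\le\varepsilon$. The combined network thus has relative error at most $\varepsilon$. Its depth is
$$m+k+2\log_3m+O(\log2p)=\log_3\log\kappa+\log_3\log\tfrac1\varepsilon+O(\log2p+\log\log\log\kappa).$$
Its width is $O(p)$ and its norm is at most $B=\rho^{(2p)^C}$. Lemma 3.3 reduces the norm to $2$ with $O(\log2p+\log\log\rho)$ further layers. $\square$

### C.5 Proof of Proposition 3.6

Let $Y$ be the $qd\times qd$ matrix whose rows are the unpadded vectors $z_t^\top$ for $T-qd\le t\le T-1$. These rows belong to the regression window. They depend only on $x_{T-qd-q},\dots,x_{T-2}$, which consist of $r\le2p^2$ scalars. Conditioning on the earlier past and multiplying conditional densities shows that these scalars have joint density at most $1$.

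The polynomial $\det Y$ has degree at most $p$. If $x^j_{T-1-jq}=1$ for $j\in[d]$ and all other entries vanish, then $Y$ is a permutation matrix. Hence $\sup|\det Y|\ge1$ on $\mathcal K=[-B_x,B_x]^r$. Put
$$\eta=\left(\frac{\delta}{8p^2(2B_x)^{2p^2}}\right)^p .$$
By Lemma B.3, the part of $\mathcal K$ where $|\det Y|\le\eta$ has volume at most $4r(2B_x)^r\eta^{1/p}\le\delta$.

With probability at least $1-2\delta$, all entries are therefore bounded by $B_x$ and $|\det Y|>\eta$. On this event $\|Y\|\le pB_x$, so the least singular value of $Y$ is at least $\eta(pB_x)^{-p}$. Assumption 2.2 then holds with
$$\alpha=\frac{\eta^2}{T(pB_x)^{2p}},\qquad\beta=pB_x^2 .$$
These values do not depend on $d$ or on the distribution. They satisfy $\kappa\ge16$ and $\log\kappa\le Cp^3\log(2pTB_x/\delta)$. Theorem 3.4 gives the claim. $\square$

### C.6 Proof of Theorem 4.1

**Step 1: a family of series.** Let $\lambda=\sqrt{2n/\kappa}$. The hypothesis on $\kappa$ gives $8\lambda\le\kappa^{-1/4}$. Put $\tau=T-2q-2$, so that $\tau\ge t_0+q+1$. For $s\in[\lambda,2\lambda]$, take the bivariate series whose only nonzero entries are
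$$x^2_{\tau-1}=s,\qquad x^1_\tau=\lambda,\qquad x^1_{\tau+q+1}=1,\qquad x^2_{T-1}=1 .$$

Let $X$ be its unpadded design matrix, with rows indexed by $t_0,\dots,T-1$. For each lag $a\in[q]$:

- Column $(a,1)$ has $\lambda$ in row $\tau+a$ and $1$ in row $\tau+q+1+a$.
- Column $(a,2)$ has $s$ in row $\tau-1+a$. It also has $1$ in row $a-1$ if $a-1\ge t_0$.

Thus $X$ is a combination of three partial permutation matrices with coefficients $1,\lambda,s$, and $\|X\|\le2$. With $w_{0,1}=0$, the inequality $(u+v)^2\ge u^2/2-v^2$ gives
$$\|Xw\|^2\ge\sum_{a=1}^qw_{a,1}^2+\sum_{a=1}^q(sw_{a,2}+\lambda w_{a-1,1})^2\ge\frac{\lambda^2}2\|w\|^2 .$$
Since $n\ge6$, we obtain $\kappa^{-1}\Pi\preceq\Sigma\preceq\Pi$.

The label vector is $\lambda e_\tau+e_{\tau+q+1}$. Row $\tau+q+1$ of $X$ is zero, and column $(1,2)$ equals $se_\tau$. Hence $\hat w=(\lambda/s)f_{1,2}$. Moreover $z_T=f_{1,2}$, so $y_{\rm LS}=\lambda/s$, and the series meets all the conditions of the theorem.

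Let $F(u)$ be the output of the transformer at $s=\lambda u$. Then $F$ is continuous and
$$|F(u)-1/u|\le\varepsilon\qquad(1\le u\le2).\tag{6}$$

**Step 2: counting pieces.** Suppose that, on some interval of $s$, all tokens entering layer $l$ are polynomials of degree at most $3^{l-1}$. There are at most $4MT^2$ attention scores, each of degree at most $2\cdot3^{l-1}$. Cut the interval at the roots of those that are not identically zero. On each resulting piece, the attention output is a polynomial of degree at most $3^l$. Cut again at the roots of the at most $2TD'$ MLP preactivations.

Each of the two cuts multiplies the number of pieces by at most $W3^L$. Hence $[1,2]$ splits into at most
$$P=(W3^L)^{2L}$$
intervals, on each of which every ReLU acts either as the identity or as zero.

**Step 3: bounding derivatives on a piece.** Freeze the ReLU pattern of one piece. The resulting network is polynomial in $s$, and we evaluate it at complex $s$ with $|s|\le2$. Its input tokens have norm at most $3$. If the tokens entering a layer have norm at most $r\ge1$, those leaving it have norm at most
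$$(1+B^2)\big(r+(B^2r^2+B)Br\big)\le B^8r^3 .$$
Thus $B^4r$ is at most cubed by each layer, and the output polynomial is bounded on the disc by
$$(3B^4)^{3^L}\le B^{5\cdot3^L}=:\Gamma .$$
Cauchy's estimate on discs of radius $1$ centered in $[\lambda,2\lambda]$ shows that, on every piece,
$$|F^{(k)}(u)|/k!\le\lambda^k\Gamma\qquad(k\ge1).\tag{7}$$

**Step 4: some derivative is large.** Let
$$\chi=\frac{\log(1/(4\varepsilon))}{\log(4eP)},\qquad k=\max\{1,\lfloor\chi\rfloor\}.$$
We claim that $\lambda^k\Gamma\ge8^{-k}$.

If $k=1$, then (6) gives $F(1)-F(2)\ge1/2-2\varepsilon\ge1/4$. By continuity and (7), $F$ is $\lambda\Gamma$-Lipschitz. This proves the claim in this case.

If $k\ge2$, then $(4eP)^k\le1/(4\varepsilon)$. Choose a piece of length at least $1/P$, and place $k+1$ points in it with spacing $h=1/(kP)$. Apply the finite difference of Lemma B.2, divided by $k!h^k$.

For $1/u$, the result has absolute value at least $2^{-k-1}$. For $F(u)-1/u$, inequality (6) and $k!\ge(k/e)^k$ bound it by
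$$\frac{2^k\varepsilon}{k!\,h^k}\le(2eP)^k\varepsilon\le2^{-k-2}.$$
For $F$, it is therefore at least $2^{-k-2}\ge8^{-k}$ in absolute value. Lemma B.2 and (7) prove the claim.

**Step 5: conclusion.** The claim gives $\Gamma\ge(8\lambda)^{-k}\ge\kappa^{k/4}$. Since $k\ge\chi/2$ and $\varepsilon\le1/16$,
$$20\cdot3^L\log B\ \ge\ k\log\kappa\ \ge\ \frac{\log\kappa\cdot\log(1/\varepsilon)}{4\log(4eP)}.$$
Finally, $\log(4eP)\le CL^2\log W$, which proves the theorem. $\square$
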